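# Muon and Spectral Norm Minimization Need a Sample Size Linear in the Network Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vardi, Shamir and Srebro showed that uniform convergence for one-hidden-layer networks of bounded spectral norm requires a sample size linear in the width $n$. This leaves open whether methods that favor a small spectral norm, such as the Muon optimizer, pay this price on easy data. We show that they do, already on a mixture of two spherical clusters that is linearly separable with margin $\gamma$. For all sample sizes up to order $n/\gamma^2$, every ReLU network that approximately maximizes the spectrally normalized margin misclassifies almost all of one class. This threshold is tight, and the Frobenius norm needs only order $1/\gamma^2$ samples. No choice of regularization strength removes the failure. We then analyze full-batch Muon with momentum, training a smoothed hidden layer from a Gaussian initialization. Whenever the sample size is at most the width, it fits the data with a test error that can be arbitrarily close to $1$. With a leaky activation, normalized gradient descent has a width-independent guarantee under the same initialization and step sizes.

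## 1 Introduction

A norm on the weights of a neural network can define a class of predictors, whose complexity we then bound. It can also serve as a preference among the predictors that fit the data. A class that is hard to learn may still give a useful preference, because the preferred predictor is not an arbitrary member of the class.

Vardi, Shamir and Srebro [2022], henceforth VSS, studied the first role for networks
$$x\mapsto u^\top\sigma(Wx),\qquad W\in\mathbb R^{n\times d}.$$
With unit norm bounds and a ReLU-like activation, they showed that a Frobenius constraint on $W$ gives sample complexity $\tilde O(1/\gamma^2)$ at scale $\gamma$. Under a spectral constraint, the class shatters $\Omega(n/\gamma^2)$ points. The hard distributions behind this lower bound assign arbitrary labels to orthogonal inputs. It therefore says nothing about how the spectral norm performs when the target is simple.

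That question has since become a practical one. The Muon optimizer [Jordan et al., 2024] is a momentum version of steepest descent in the spectral norm, and its implicit bias is toward a large spectrally normalized margin. One might hope that it memorizes only when it must, or that its memorization is harmless, so that the width factor disappears on easy problems.

We show that this hope fails. All our lower bounds use one family of distributions: two spherical clusters of different radii, separated with margin $\gamma$ by a single coordinate.

- **Spectral norm minimization (Sec. 3).** For sample sizes $m\le cn/\gamma^2$, every network whose spectral margin is within a constant factor of the optimum misclassifies almost all of one class. The VSS lower bound thus holds, with the same dependence on $n$ and $\gamma$, for a specific learning rule on linearly separable data. A standard upper bound shows that it cannot be increased. The same failure affects loss minimization under a spectral constraint of any radius.

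- **Muon (Sec. 4).** For $m\le n$, Muon reaches zero training error, misclassifies almost all of one class, and keeps doing so at all later times. For fixed $\gamma$ and a leaky activation, its sample complexity is $\Theta(n)$, whereas that of normalized gradient descent is $O(1)$. The lower bound also covers the smoothed ReLU for which VSS proved a width-independent bound at each fixed norm.

Sec. 5 lists the limitations of these results and some open questions. The proofs are in Appendix A.

### Related Work

**Norm-based bounds.** Width-independent bounds under Frobenius constraints go back to Neyshabur et al. [2015]. Extensions since VSS include Daniely and Granot [2024], Magen and Shamir [2023] and Shamir [2026]. These works concern whole classes of predictors. A failure of uniform convergence need not imply that a given rule fails [Nagarajan and Kolter, 2019]. In particular, Glasgow et al. [2023] give settings where margin maximization succeeds although uniform convergence bounds do not apply.

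**Implicit bias of spectral methods.** Fan et al. [2025] prove that spectral descent and Muon maximize the spectral margin in linear multiclass classification. For homogeneous networks, steepest descent and Muon approach KKT points of the corresponding margin problems [Tsilivis et al., 2025; Gronich and Vardi, 2026]. A KKT point need not be close to optimal, so we bound the margin along the trajectory directly.

**Generalization of spectral methods.** The closest work is Braun et al. [2026a,b]. They study classification of matrix-valued inputs, and show that spectral and ordinary gradient descent can generalize differently depending on the matrix geometry of the data. Dragutinović et al. [2026] study the loss of simplicity bias under spectral updates in linear networks, and Vasudeva et al. [2025] identify benefits on imbalanced data. Our inputs are vectors and our outputs are scalars. In this setting Muon coincides with normalized gradient descent if the activation is linear, so the separation is created entirely by the non-linearity. We are not aware of an earlier lower bound for Muon or spectral margin maximization that grows with the width on a linearly separable problem.

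**Borrowed ideas.** Memorization through a sign matrix of small spectral norm comes from VSS. That a max-margin predictor can memorize one subpopulation at the expense of its test error was shown for linear models by Sagawa et al. [2020]. Our analysis of Muon combines a fixed ascent direction near initialization, as in Ji and Telgarsky [2020], with the margin monotonicity argument of Lyu and Li [2020]. The latter was adapted to other norms by Tsilivis et al. [2025], and to nearly homogeneous activations by Cai et al. [2024]. The upper bound for leaky activations uses an observation of Brutzkus et al. [2018].

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. The letters $c,C$ denote positive universal constants. Activations act coordinate-wise, and $\odot$ is the coordinate-wise product.

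**Networks and margins.** Fix $\beta\in[0,1/2]$ and let $\phi(z)=\max\{z,\beta z\}$. This is the ReLU for $\beta=0$ and a leaky ReLU otherwise. Given an i.i.d. sample $(x_i,y_i)_{i=1}^m$ with $y_i\in\{\pm1\}$, the *spectral margin* of a width-$n$ network $f(x)=u^\top\phi(Wx)$ is
$$\frac{\min_i y_if(x_i)}{\|u\|\,\|W\|}.$$
The *Frobenius margin* has $\|W\|_F$ in the denominator instead. The test error and the empirical loss are
$$\mathrm{err}(f)=\Pr[yf(x)\le0],\qquad \hat L(f)=\frac1m\sum_{i=1}^m e^{-y_if(x_i)}.$$
A distribution is *$\gamma$-separable* if there is a unit vector $v$ such that $\|x\|\le1$ and $y\,v^\top x\ge\gamma$ almost surely.

**The distribution.** Let $\gamma\in(0,1/100]$ and $p\in(0,1)$. The distribution $\mathcal D_{\gamma,p,d}$ on $\mathbb R^{d+2}\times\{\pm1\}$ has $y=+1$ with probability $p$, and
$$x=y\gamma\,e_1+\tfrac12e_2+r_y\,\xi,\qquad r_{+1}=\gamma,\quad r_{-1}=\tfrac12 .$$
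Here $\xi$ is independent of $y$ and uniform on the unit sphere of the last $d$ coordinates. The distribution is $\gamma$-separable with $v=e_1$, and $\|x\|\ge1/2$ always. The constant second coordinate plays the role of a bias.

**A margin bound.** Our upper bounds rest on the following standard fact.

**Lemma 1.** *Fix $\lambda,\delta>0$ and a distribution with $\|x\|\le1$. With probability at least $1-\delta$, every $f(x)=u^\top\phi(Wx)$ with $\|u\|\|W\|_F\le1$ and $\min_iy_if(x_i)\ge\lambda$ satisfies*
$$\Pr\left[yf(x)\le\frac\lambda2\right]\le\frac{8}{\lambda\sqrt m}+\Delta_m,\qquad\text{where }\Delta_m:=\sqrt{\frac{\log(1/\delta)}{2m}}.$$

## 3 Spectral Norm Minimization Attains the Worst-Case Bound

### 3.1 Margin Maximization

Our first result applies to all approximate maximizers, so it does not depend on how ties are broken.

**Theorem 1.** *There is a universal $c>0$ such that the following holds. Let $K\ge1$, $n\ge3$, $\gamma\le c/K$, $d\ge n/\gamma^2$, and*
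$$m\le\frac{c\,n}{K^2\gamma^2}.$$
*Draw $m$ examples from $\mathcal D_{\gamma,p,d}$. With probability at least $1-(1-p)^m-2e^{-d/72}$, every width-$n$ network whose spectral margin is at least $1/K$ times the maximum satisfies*
$$\mathrm{err}(f)\ge(1-p)\left(1-\frac{n}{4\gamma^2d}\right).$$

For $p=1/2$ and large $d$, the network is essentially no better than a coin toss. For small $p$, it is wrong on nearly every test point.

The proof has two parts. First, a network can output a positive constant near both cluster centers, and lower its output on each negative training point using that point's noise vector. Under a spectral constraint, this gives margin of order $\min\{1,\sqrt{n/m}\}$, which is much larger than $\gamma$.

Second, any network with such a margin must be positive at both centers, since they are only $2\gamma$ apart. A fresh noise vector is nearly orthogonal to the rows of $W$, so a fresh negative example is classified like its center.

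The threshold is tight up to a constant factor.

**Corollary 1.** *Let $n\ge2$, and consider any $\gamma$-separable distribution. With probability at least $1-\delta$, every width-$n$ network whose spectral margin is at least $1/K$ times the maximum satisfies*
$$\mathrm{err}(f)\le\frac{16K\sqrt n}{\gamma\sqrt m}+\Delta_m .$$
*The same statement holds for the Frobenius margin, without the factor $\sqrt n$.*

Thus, for a constant target error and unrestricted dimension, spectral margin maximization has sample complexity $\Theta(n/\gamma^2)$ on $\gamma$-separable distributions. For the Frobenius margin it is $O(1/\gamma^2)$.

### 3.2 Regularization of Any Strength

Margin maximization is the limit of weak regularization, so it is natural to try tuning the regularization instead. The next theorem shows that this does not help.

**Theorem 2.** *There is a universal $c>0$ such that the following holds. Let $n\ge3$, $\gamma\le c$, $d\ge n/\gamma^2$ and $m\le cn/\gamma^2$, and draw $m$ examples from $\mathcal D_{\gamma,0.95,d}$. With probability at least $1-e^{-m/200}-2e^{-d/72}$, simultaneously for all $B>0$, every minimizer of $\hat L$ over*
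$$\{x\mapsto u^\top\phi(Wx):\ W\text{ has }n\text{ rows},\ \|u\|\|W\|\le B\}$$
*misclassifies at least a $1-\frac{n}{4\gamma^2d}$ fraction of the negative class.*

For large $d$, every network on the regularization path is therefore essentially no better than the constant predictor.

**Remark 1.** Under the Frobenius constraint $\|u\|\|W\|_F\le B$, the radius $B=4\log(m)/\gamma$ succeeds for $m\geq 2$. The two-neuron network in the proof of Corollary 1 shows that the minimizer has $\hat L\le m^{-2}$. Hence $y_if(x_i)\ge\log m=\gamma B/4$ for all $i$, and Lemma 1 bounds the error by $32/(\gamma\sqrt m)+\Delta_m$.

## 4 Muon Fails Where Gradient Descent Succeeds

We now turn from global optima to an algorithm. Muon can fail to converge on non-smooth objectives [Parshakova et al., 2026], so we round off the kink of the activation, on a scale that may be arbitrarily small.

**Definition 1.** *A $C^2$ function $\sigma$ is a $\kappa$-smoothing of $\phi$ if for all $z\neq0$,*
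$$\beta\le\sigma'(z)\le1,\qquad|\sigma''(z)|\le\frac1\kappa,\qquad|\sigma(z)-\phi(z)|\le\kappa,\qquad|z|\,|\sigma'(z)-\phi'(z)|\le\kappa .$$

One example is the leaky softplus $\beta z+(1-\beta)\kappa\log(1+e^{z/\kappa})$. For $\beta=0$, another is the smoothed ReLU $\frac12\big(z+\int_0^z\mathrm{erf}(t/\kappa)\,dt\big)$ from Example 3 of VSS.

Let $n$ be even. Fix $u\in\{\pm1/\sqrt n\}^n$ with $\sum_ju_j=0$, and train the hidden layer of $f_W(x)=u^\top\sigma(Wx)$ by
$$M_t=\theta M_{t-1}-\nabla_W\hat L(f_{W_t}),\qquad W_{t+1}=W_t+\eta_tD_t,\qquad\eta_t=\frac{\eta}{(t+1)^a}.$$
Here $M_{-1}=0$, the momentum parameter is $\theta\in[0,1)$, and $a\in(0,1]$. We compare two choices of direction:

- **Muon:** $D_t=UV^\top$, where $M_t=U\Sigma V^\top$ is a compact singular value decomposition.
- **Normalized gradient descent:** $D_t=M_t/\|M_t\|_F$.

In both cases $D_t=0$ if $M_t=0$. We write
$$T_t=\sum_{k<t}\eta_k,\qquad H=1+\frac1{\kappa\sqrt n},$$
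and note that $T_t\to\infty$.

### 4.1 A Lower Bound for Muon

**Theorem 3.** *There are universal $c,C>0$ such that the following holds. Let $\sigma$ be a $\kappa$-smoothing of $\phi$, and suppose that*
$$\gamma\le c,\qquad m\le n,\qquad\tau\ge C(\kappa\sqrt n+\log m),\qquad\eta\le\frac{c\,a(1-\theta)^3}{H}.$$
*Run Muon on $m$ examples from $\mathcal D_{\gamma,p,d}$, starting from $W_0$ with i.i.d. $\mathcal N(0,\tau^2/n)$ entries. With probability at least $1-(1-p)^m-Ce^{-cn}$, for every $t$ with $T_t\ge C\tau$, the network $f_{W_t}$ classifies all training examples correctly and*
$$\mathrm{err}(f_{W_t})\ge(1-p)\left(1-\frac{Cm}{d}-e^{-n/4}\right).$$

The conditions allow the usual $\mathcal N(0,1)$ initialization, for which $\tau=\sqrt n$, when $\kappa$ is a small constant and $n$ is large. The step size can then be independent of $m,n,d$. The theorem places no upper limit on the width.

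The proof follows the trajectory in two phases. Near initialization, one fixed direction increases the margins of all examples at a constant rate. It rescales the initial weights on the span of the training noise, up for some neurons and down for others. Its spectral norm is $O(1)$, although its Frobenius norm is of order $\sqrt m$ when $d\ge m$. Muon must increase a soft minimum of the margins at a comparable rate.

This phase lasts until the weights have moved by a constant fraction of their initial spectral norm on the span of the data. By then the *normalized* margin exceeds a universal constant. From that point on, approximate homogeneity prevents it from falling much, however the activation patterns change. The margin stays far above $\gamma$, and we conclude as in Thm. 1.

**Remark 2.** Thm. 4 of VSS gives a width-independent bound for their smoothed ReLU at each fixed spectral norm. This is consistent with Thm. 3, where the spectral norm is at least of order $\kappa\sqrt n$. Their guarantee for smooth activations thus does not extend to Muon run without a norm constraint.

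### 4.2 Upper Bounds

**Theorem 4.** *Let $\beta>0$, let $\sigma$ be a $\kappa$-smoothing of $\phi$, and let $\eta\le(1-\theta)/4$. For any $\gamma$-separable distribution and any initialization, each of the following holds with probability at least $1-\delta$:*
$$\text{Normalized gradient descent:}\qquad\limsup_{t\to\infty}\ \mathrm{err}(f_{W_t})\le\frac{24}{\beta\gamma\sqrt m}+\Delta_m,$$
$$\text{Muon:}\qquad\limsup_{t\to\infty}\ \mathrm{err}(f_{W_t})\le\frac{24\sqrt n}{\beta\gamma\sqrt m}+\Delta_m .$$

For fixed $\beta>0$ and a fixed small $\gamma$, Thms. 3 and 4 show that the sample complexity of Muon is $\Theta(n)$. For example, take $p=0.005$, a sufficiently large constant $m$, and $d$ a sufficiently large multiple of $m$. With high probability, at every sufficiently large width, normalized gradient descent eventually has test error below $1\%$, while Muon has test error above $99\%$. The two runs differ only in how the momentum matrix is normalized.

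## 5 Conclusions and Open Questions

The width factor found by VSS is incurred by the natural learning rules associated with the spectral norm, even on linearly separable data. For margin maximization, their bound is attained in both the width and the margin. For Muon, it is attained in the width.

Several gaps remain. For Muon, we have not determined the dependence on $\gamma$, since our bounds are $\Omega(n)$ and $O(n/\gamma^2)$. The constants in Thm. 3 are also far from practical. The theorem assumes a fixed output layer, full batches, exact orthogonalization and no weight decay. Mini-batches are especially interesting: with a single example and no momentum, the gradient has rank one and the two algorithms coincide. Is the relevant quantity then the smaller of the width and an effective batch size?

Finally, our distribution is high-dimensional, and its clusters have different radii. It would be useful to know whether a separation persists for equal radii, and for which distributions the memorization preferred by the spectral norm is harmless.

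## A Proofs

Besides Hoeffding's inequality and Gaussian concentration, we use two facts about random matrices.

**(F1)** If $Z$ is an $N\times k$ standard Gaussian matrix with $k\le N$, each of the inequalities $\|Z\|\le\sqrt N+\sqrt k+t$ and $s_{\min}(Z)\ge\sqrt N-\sqrt k-t$ fails with probability at most $e^{-t^2/2}$ [Davidson and Szarek, 2001].

**(F2)** There is a universal $C_0\ge1$ such that for all $k,m$, some $V\in\{\pm1\}^{k\times m}$ has $\|V\|\le C_0(\sqrt k+\sqrt m)$ [Vershynin, 2018, Thm. 4.4.5].

We write $\xi_i\in\mathbb R^{d+2}$ for the noise vector of $x_i$. If $x_i$ is a positive example and $x$ is a negative example with noise $\xi$, then
$$x-x_i=\tfrac12\xi+\zeta,\qquad\text{where }\|\zeta\|=\|2\gamma e_1+\gamma\xi_i\|\le3\gamma. \tag{1}$$

### A.1 Proofs of Lemma 1 and Corollary 1

Let $w_j$ be the rows of $W$. If $\|u\|\|W\|_F\le1$, then $\sum_j|u_j|\|w_j\|\le1$. By homogeneity, $f$ lies in the absolute convex hull of $\{x\mapsto\phi(w^\top x):\|w\|\le1\}$. By contraction, this hull has Rademacher complexity at most $2/\sqrt m$.

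Compose with the $(2/\lambda)$-Lipschitz ramp that equals $1$ below $\lambda/2$ and $0$ above $\lambda$. The networks in the lemma have zero empirical ramp loss. The standard Rademacher bound [Mohri et al., 2018, Thm. 3.3] then gives Lemma 1.

For the corollary, let $v$ be the separating direction. The network with rows $\pm v/\sqrt2$ and output weights $\pm1/\sqrt2$ computes $\frac{1+\beta}2v^\top x$, and has $\|u\|=\|W\|=\|W\|_F=1$. So both maximal margins are at least $\gamma/2$. Since $\|W\|_F\le\sqrt n\|W\|$, we may apply Lemma 1 with $\lambda=\gamma/(2K\sqrt n)$ in the spectral case. In the Frobenius case we take $\lambda=\gamma/(2K)$. ∎

### A.2 Proof of Thm. 1

**Lemma 2.** *Let $n\ge3$ and $d\ge36m$. With probability at least $1-2e^{-d/72}$, some width-$n$ network has spectral margin at least $c_0\min\{1,\sqrt{n/m}\}$, where $c_0>0$ is universal.*

*Proof.* Let $\Xi$ have columns $\xi_1,\dots,\xi_m$. Apart from two zero rows, $\Xi$ is distributed as a $d\times m$ Gaussian matrix $Z$ with its columns normalized. By (F1) with $t=\sqrt d/6$, with the stated probability,
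$$s_{\min}(\Xi)\ge s_{\min}(Z)/\|Z\|\ge1/2.$$

Let $k=\lfloor(n-1)/2\rfloor\ge n/4$. Take $V$ from (F2), and replace by zero the columns that correspond to positive examples. This does not increase its norm. Define
$$\omega=\frac1{2C_0(\sqrt k+\sqrt m)},\qquad A=\omega V(\Xi^\top\Xi)^{-1}\Xi^\top .$$
Then $\|A\|\le1$ and $Ae_1=Ae_2=0$. Moreover, $Ax_i=0$ for positive examples, and $Ax_i\in\{\pm\omega/2\}^k$ for negative ones.

Let $W$ consist of the row $e_2^\top$, the rows of $A/\sqrt2$ and of $-A/\sqrt2$, and a zero row if needed. Then $W^\top W=e_2e_2^\top+A^\top A$, so $\|W\|=1$. Give the first neuron the output weight
$$b=\frac{(1-\beta)\omega\sqrt k}{4\sqrt2},$$
and give each of the next $2k$ neurons the weight $-1/(2\sqrt k)$. Then $\|u\|^2=b^2+\frac12\le1$. Since $\phi(z)+\phi(-z)=(1-\beta)|z|$,
$$f(x_i)=\frac b2-\frac{1-\beta}{2\sqrt{2k}}\,\|Ax_i\|_1=y_i\,\frac b2 .$$
Finally, $b/2\ge c_0\min\{1,\sqrt{n/m}\}$ for a universal $c_0$. ∎

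**Lemma 3.** *Let $B>0$. Suppose that a width-$n$ network has $\|u\|\|W\|\le B$, and that $f(x_i)\ge4\gamma B$ for some positive example $x_i$. Then $f$ is positive on at least a $1-\frac n{4\gamma^2d}$ fraction of the negative class.*

*Proof.* For a negative example $x$, Eq. (1) gives
$$f(x)\ge f(x_i)-\|u\|\|W(x-x_i)\|\ge\gamma B-\tfrac12\|u\|\|W\xi\|.$$
We have $\mathbb E_\xi\|W\xi\|^2\le\|W\|_F^2/d\le n\|W\|^2/d$. By Markov's inequality, $\|u\|\|W\xi\|\ge2\gamma B$ with probability at most $n/(4\gamma^2d)$. ∎

Now take $c$ small enough that the assumptions of the theorem imply both $d\ge36m$ and $c_0\min\{1,\sqrt{n/m}\}\ge10K\gamma$. On the event of Lemma 2, every network in the theorem has spectral margin at least $10\gamma$. With probability $1-(1-p)^m$, the sample contains a positive example. Lemma 3 with $B=\|u\|\|W\|$ completes the proof. ∎

### A.3 Proof of Thm. 2

As in the previous proof, except with probability $2e^{-d/72}$, some network has spectral margin at least $10\gamma$. By Hoeffding's inequality, except with probability $e^{-m/200}$, the fraction $\hat p$ of positive examples is at least $0.9$. Assume that both events hold, and fix $B$.

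The class contains two comparison networks.

- A rescaling of the large-margin network has loss at most $e^{-10\gamma B}$.
- For any $0\le b\le B/2$, a single neuron with weight vector $e_2$ outputs $b$ on every example. Its loss is at most $\psi(b):=0.9e^{-b}+0.1e^b$.

Let $f$ be a minimizer, and suppose that $f(x_i)<4\gamma B$ for all positive examples. Since $|f(x_i)|\le B$ for all $i$,
$$\hat L(f)\ge\hat p\,e^{-4\gamma B}+(1-\hat p)e^{-B}.$$
We reach a contradiction in each of three cases.

1. If $\gamma B\ge1/50$, then $\hat L(f)\ge0.9e^{-4\gamma B}>e^{-10\gamma B}$, because $0.9e^{0.12}>1$.
2. If $\gamma B<1/50$ and $B\ge1$, then $\hat L(f)\ge0.9e^{-0.08}>0.83$, whereas $\psi(1/2)<0.72$.
3. If $B<1$, then $\hat L(f)\ge1-4\gamma B-0.1B\ge1-0.14B$. By convexity, $\psi(B/2)\le1-0.28B$, which is smaller.

Hence some positive example has $f(x_i)\ge4\gamma B$, and Lemma 3 applies. ∎

### A.4 Proof of Thm. 3

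Define
$$q_i(W)=y_if_W(x_i),\qquad\Lambda(W)=-\log\sum_{i=1}^m e^{-q_i(W)},\qquad G(W)=\nabla\Lambda(W).$$
Then
$$\min_iq_i-\log m\le\Lambda\le\min_iq_i,\qquad G=\sum_i\alpha_i\nabla q_i,\qquad\nabla q_i=y_i\big(u\odot\sigma'(Wx_i)\big)x_i^\top,$$
where $\alpha_i\propto e^{-q_i}$ is a probability vector. A subscript $t$ denotes evaluation at $W_t$.

We need two lemmas. The first shows that momentum and discretization cost only a second-order term.

**Lemma 4.** *Suppose that $\|x_i\|\le1$ for all $i$ and $\eta\le(1-\theta)/4$. Let $H'=33H/(1-\theta)^3$. Then*
$$\Lambda_{t+1}\ge\Lambda_t+\eta_tN(G_t)-H'\eta_t^2,$$
*where $N=\|\cdot\|_*$ for Muon and $N=\|\cdot\|_F$ for normalized gradient descent.*

*Proof.* Let $\|V\|,\|V'\|\le1$. Then $|\langle\nabla q_i,V\rangle|\le1$, and
$$|\nabla^2q_i[V,V']|\le\frac1{\kappa\sqrt n}\sum_j|(Vx_i)_j|\,|(V'x_i)_j|\le\frac1{\kappa\sqrt n}.$$
Since $\nabla^2\Lambda=\sum_i\alpha_i\nabla^2q_i-\mathrm{Cov}_\alpha(\nabla q_i)$, it follows that
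$$|\Lambda(W)-\Lambda(W')|\le\|W-W'\|,\qquad\|G(W)-G(W')\|_*\le H\|W-W'\|. \tag{2}$$

We have $-\nabla\hat L=\hat L\,G$, so $M_t=\sum_{k=0}^t\theta^k\hat L_{t-k}G_{t-k}$. Thus $M_t$ is a positive multiple of a convex combination $\bar G_t$ of past gradients. Both algorithms have $\|D_t\|\le1$. By (2), the weight of $G_{t-k}$ in $\bar G_t$ is at most
$$\theta^k\hat L_{t-k}/\hat L_t\le(\theta e^\eta)^k.$$
Also, $\|W_t-W_{t-k}\|\le k\eta_{t-k}\le k(k+1)\eta_t$. Since $\theta e^\eta\le\theta+2\eta\le(1+\theta)/2$,
$$\|\bar G_t-G_t\|_*\le H\eta_t\sum_{k\ge1}k(k+1)\left(\frac{1+\theta}2\right)^k\le\frac{16H\eta_t}{(1-\theta)^3}.$$

By the definition of $D_t$, we have $\langle\bar G_t,D_t\rangle=N(\bar G_t)$. As $N\le\|\cdot\|_*$, this gives
$$\langle G_t,D_t\rangle\ge N(G_t)-2\|\bar G_t-G_t\|_*.$$
Finally, (2) implies $\Lambda_{t+1}\ge\Lambda_t+\eta_t\langle G_t,D_t\rangle-H\eta_t^2/2$. Combining the last three bounds proves the lemma. ∎

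For the rest of this subsection, fix the sample, and set $\epsilon=10^{-6}$ and $s=\tau/\sqrt n$. Choose $C$ large enough that
$$\kappa\sqrt n\le\epsilon^3\tau,\qquad\log m\le\epsilon^3\tau. \tag{3}$$
Let $P$ and $Q$ be the orthogonal projections onto the spans of $\{x_i\}$ and $\{\xi_i\}$ respectively. Both have rank at most $m\le n$.

**Lemma 5.** *With probability at least $1-Ce^{-cn}$ over $W_0$, the following all hold.*

*(a) $\|W_0P\|\le3\tau$.*

*(b) $\Lambda_0\ge-3\epsilon^3\tau$.*

*(c) $\|G(W)\|_*\ge1/400$ for every $W$ with $\|W-W_0\|\le\epsilon^2\tau$.*

*(d) $\|W_0x\|\le2\tau$ for all but an $e^{-n/4}$ fraction of the negative class.*

*Proof.* Each event below fails with probability $e^{-\Omega(n)}$. Since $m\le n$, we may take union bounds over the examples.

*(a)* By (F1) with $t=\sqrt n$, both $\|W_0P\|$ and $\|W_0Q\|$ are at most $3\tau$.

*(b)* The variable $u^\top\phi(W_0x_i)$ has mean zero, because $\sum_ju_j=0$. It is an $s$-Lipschitz function of a standard Gaussian vector. So its absolute value is at most $\epsilon^3\tau$, except with probability $2e^{-\epsilon^6n/2}$. Replacing $\phi$ by $\sigma$ changes it by at most $\kappa\sqrt n$. Now use (3) and $\Lambda\ge\min_iq_i-\log m$.

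*(c)* Consider the direction
$$D=\frac1{10}\,ue_2^\top-\frac1s\,\mathrm{diag}(u)\,W_0Q,$$
which satisfies $\|D\|\le\frac1{10}+3\le4$. Fix $i$, and let $z=W_0x_i$, $h=W_0\xi_i/s$, $r=r_{y_i}$ and $g_i=y_i(u\odot\phi'(z))x_i^\top$. Then
$$\langle g_i,D\rangle=\frac{y_i}n\sum_{j=1}^n\phi'(z_j)\left(\frac1{20}-rh_j\right).$$
The pairs $(z_j,h_j)$ are i.i.d. centered Gaussian vectors. Each $h_j$ has unit variance and correlation $r/\|x_i\|$ with $z_j$. Therefore
$$\mathbb E\langle g_i,D\rangle=y_i\left(\frac{1+\beta}{40}-\frac{(1-\beta)r^2}{\sqrt{2\pi}\,\|x_i\|}\right).$$

For a positive example, $r\le0.01$ and $\|x_i\|\ge1/2$, so this mean is at least $0.024$. For a negative example, $r=1/2$ and $\|x_i\|\le0.71$, so it is at least $0.070-0.0375>0.024$. The summands are sub-Gaussian with a universal constant. Hence, with the required probability,
$$\langle g_i,D\rangle\ge0.02\qquad\text{for all }i. \tag{4}$$

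Next, $z_j$ has standard deviation at least $s/2$, so $\Pr[|z_j|\le2\epsilon s]\le3.2\epsilon$. By Hoeffding's inequality, we may assume that for each example, at most $4\epsilon n$ coordinates have $|z_j|\le2\epsilon s$.

Now let $\|W-W_0\|\le\epsilon^2\tau$ and $z'=Wx_i$. Since $\|z'-z\|\le\epsilon^2s\sqrt n$, at most $\epsilon^2n$ coordinates have $|z'_j-z_j|>\epsilon s$. Outside these two sets of coordinates, $z'_j$ has the sign of $z_j$ and $|z'_j|\ge\epsilon s$. There, Definition 1 and (3) give
$$|\sigma'(z'_j)-\phi'(z_j)|\le\frac{\kappa}{\epsilon s}\le\epsilon.$$
On the exceptional coordinates, the difference is at most $1$. Thus
$$\|u\odot(\sigma'(z')-\phi'(z))\|^2\le4\epsilon+2\epsilon^2\le6\epsilon.$$
Together with (4), this yields
$$\langle\nabla q_i(W),D\rangle\ge0.02-4\sqrt{6\epsilon}\ge0.01\qquad\text{for all }i.$$
Averaging with the weights $\alpha_i$ and dividing by $\|D\|\le4$ proves (c).

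*(d)* For fixed $x$ with $\|x\|\le1$, Gaussian concentration gives $\Pr[\|W_0x\|>2\tau]\le e^{-n/2}$. Integrate over the negative class and apply Markov's inequality. ∎

We now prove the theorem, assuming the conclusions of Lemma 5. Define
$$\Psi_t=\Lambda_t-2\kappa\sqrt n,\qquad\rho_t=3\tau+T_t,\qquad c_1=\frac{\epsilon^2}{8000}.$$
Choose the constant $c$ in the theorem small enough that Lemma 4 applies, $2H'\eta/a\le c_1$ and $\gamma\le c_1/12$.

The rows of every gradient lie in the span of the sample, and hence so do the rows of every $D_t$. Consequently,
$$W_t-W_0=(W_t-W_0)P,\qquad\|W_t-W_0\|\le T_t,\qquad\|W_tP\|\le\rho_t. \tag{5}$$

**Step 1: The normalized margin reaches a constant.** Let $t_0$ be the first index with $T_{t_0}\ge\epsilon^2\tau$. For $t<t_0$, Lemma 5(c) applies to $W_t$. Since $H'\eta\le1/800$, Lemma 4 gives $\Lambda_{t+1}\ge\Lambda_t+\eta_t/800$. By Lemma 5(b) and (3),
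$$\Psi_{t_0}\ge\frac{T_{t_0}}{800}-5\epsilon^3\tau\ge\frac{T_{t_0}}{1000}.$$
Also, $\rho_{t_0}\le4T_{t_0}/\epsilon^2$. Hence $\Psi_{t_0}/\rho_{t_0}\ge2c_1$.

**Step 2: It stays above a constant.** Since $\phi(z)=z\phi'(z)$, Definition 1 implies $|\sigma(z)-z\sigma'(z)|\le2\kappa$. So for every $W$,
$$\langle\nabla q_i(W),W\rangle\ge q_i(W)-2\kappa\sqrt n.$$
Averaging over $i$, and using $G_t=G_tP$ and (5), we get
$$\Psi_t\le\langle G_t,W_t\rangle=\langle G_t,W_tP\rangle\le\rho_t\|G_t\|_* .$$
Substitute this into Lemma 4 and use $\rho_{t+1}=\rho_t+\eta_t$. The result is
$$\frac{\Psi_{t+1}}{\rho_{t+1}}\ge\frac{\Psi_t}{\rho_t}-\frac{H'\eta_t^2}{\rho_{t+1}} .$$
Because $\rho_{t+1}\ge T_{t+1}\ge(t+1)\eta_t$, the total decrease over all steps is at most
$$H'\eta\sum_{t\ge0}(t+1)^{-1-a}\le\frac{2H'\eta}a\le c_1.$$
We conclude that
$$\min_iq_i(W_t)\ge\Psi_t\ge c_1\rho_t\qquad\text{for all }t\ge t_0. \tag{6}$$
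In particular, the training error is zero at all these times.

**Step 3: The test error is large.** With probability $1-(1-p)^m$, the sample contains a positive example $x_i$. Let $x$ be a fresh negative example with noise $\xi$.

Since $\mathbb E\|P\xi\|^2\le m/d$, we have $\|P\xi\|\le c_1/2$ except with probability $4m/(c_1^2d)$. By Lemma 5(d), we have $\|W_0x\|\le2\tau$ except with probability $e^{-n/4}$. Neither event depends on $t$. When both hold, (1), (5) and (6) give, for every $t\ge t_0$,
$$\begin{aligned}
f_{W_t}(x)&\ge f_{W_t}(x_i)-\|W_0x_i\|-\|W_0x\|-\|(W_t-W_0)P(x-x_i)\|\\
&\ge c_1T_t-5\tau-T_t\left(3\gamma+\tfrac12\|P\xi\|\right)\\
&\ge\tfrac12c_1T_t-5\tau .
\end{aligned}$$
If $T_t>10\tau/c_1$, then $t\ge t_0$ and the last expression is positive, so $x$ is misclassified. The negative class has probability $1-p$, and the theorem follows. ∎

### A.5 Proof of Thm. 4

Let $v$ be the separating direction. For every $W$,
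$$\|G\|_*\ge\|G\|_F\ge\langle G,uv^\top\rangle=\sum_i\alpha_i\,(y_iv^\top x_i)\sum_ju_j^2\,\sigma'((Wx_i)_j)\ge\beta\gamma .$$
Since $\eta_t\to0$ and $T_t\to\infty$, Lemma 4 gives, for both algorithms,
$$\min_iq_i(W_t)\ge\Lambda_t\ge(\beta\gamma-o(1))\,T_t.$$

Let $R=1$ for normalized gradient descent and $R=\sqrt n$ for Muon. Then $\|D_t\|_F\le R$, so $\|W_t\|_F\le2RT_t$ for large $t$. Define
$$\tilde f_t(x)=\frac{u^\top\phi(W_tx)}{2RT_t},\qquad\lambda=\frac{\beta\gamma}{3R}.$$
The function $\tilde f_t$ differs from $f_{W_t}/(2RT_t)$ by at most $\kappa\sqrt n/(2RT_t)$ everywhere, and this tends to zero. Hence, for large $t$, the network $\tilde f_t$ satisfies the assumptions of Lemma 1. Moreover, $yf_{W_t}(x)\le0$ then implies $y\tilde f_t(x)\le\lambda/2$. Lemma 1 bounds the error by $24R/(\beta\gamma\sqrt m)+\Delta_m$, as claimed. ∎
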